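\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\begin{document}

\title{Euclidean distances on the grid through deterministic assignment of edge lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can the shortest paths of a graph with bounded degrees, and with edge lengths between two positive constants, reproduce all Euclidean distances up to an additive constant? Burago and Ivanov constructed such a graph for the plane and asked about higher dimensions. Their graph is not planar, and for the square grid itself the best error bound known to us at distance $R$ is $O(R^{8/9})$. In this paper, we show that a bounded error is attainable on the nearest-neighbor grid $\Z^d$ for every $d\ge2$. We read a layered graph as a shallow network whose inner weights are the edge vectors and whose thresholds are the edge lengths, and we assign these hidden parameters deterministically. For $d=2$, the lengths are given by a closed formula, lie in $[1/4,7/4]$, and yield an error of at most $37$. For $d\ge3$, the result extends to every norm whose dual unit sphere is smooth and positively curved. We also prove that finitely many commensurable lengths on $\Z^2$ force an error of order at least $\log R$.
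\end{abstract}

\section{Introduction}

In path planning, image analysis and models of growth, a continuous space is often replaced by a grid, and its distances by the lengths of shortest paths. Join the points of $\Z^d$ that are at distance one, and give each edge $e$ a \textit{length} $w(e)>0$. Write $d_w$ for the resulting path metric and $|\cdot|$ for the Euclidean norm. The quality of the replacement is measured by the \textit{additive error}
\begin{equation}\label{error}
 \big|\,d_w(z,z')-|z-z'|\,\big|,\qquad z,z'\in\Z^d.
\end{equation}
The comparison of graph distances with Euclidean ones goes back at least to Pach, Pollack and Spencer \cite{PPS}; see also \cite{Benjamini}. For $d=2$, the task of making (\ref{error}) small is called the \textit{squishy grid problem} \cite{Cai}.

The simplest assignments are periodic. They stay within a constant of a norm \cite{Burago}, but that norm is polyhedral \cite{Fritz}, so (\ref{error}) grows linearly. Stationary random assignments can have a round limit shape \cite{HM}, which gives a sublinear error from a fixed origin. Hierarchical assignments give a sublinear error as well. Cai, Chen, Du, Filtser, Pettie and Skora \cite{Cai} quantified a construction based on the pinwheel tiling \cite{RS}, and reached the error $O(|z-z'|^{8/9})$ on $\Z^2$ with a system of highways.

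The closest earlier work is that of Burago and Ivanov \cite{BI}. Call a graph \textit{uniform} if its degrees are bounded and its edge lengths lie between two positive constants. They proved that some uniform graph is at finite Gromov--Hausdorff distance from $\R^2$, and they left the case of $\R^d$, $d\ge3$, as an open problem. Their graph consists of layered graphs that are laid over one another and joined by long edges. It is therefore not planar, and does not give an assignment on the square grid. To our knowledge, a bounded error has been obtained neither for the square grid nor for any uniform graph in dimension three or more.

Our purpose is to settle both questions. Our network language comes from the learning scheme of Fang, Lin and Xu \cite{FLX}. They fix the inner weights of a shallow network in advance, replace random thresholds by equally spaced ones, and are left with a linear problem. A layered graph determines a shallow network too, and there the inner weights \emph{must} be fixed, because they are the edge vectors. We obtain three results. Firstly, an explicit assignment on $\Z^2$ has bounded error. Secondly, bounded error is attainable on $\Z^d$ for all $d\ge3$, which answers the question of \cite{BI}. Finally, bounded error on $\Z^2$ is impossible with finitely many commensurable lengths.

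Section II explains the passage from graphs to networks and describes the assignments. Section III states the main results and comments on them. Section IV concludes, and the Appendix contains all proofs.

\section{Network Realization of a Metric}

In this section, we first relate layered graphs to shallow networks, then state the tool that selects the thresholds, and finally present the assignments.

\subsection{Motivations}

Put $D=d-1$ and fix $v_1,\dots,v_N\in\Z^D$. Join each $(x,j)\in\Z^D\times\Z$ to $(x+v_i,j+1)$ by an edge of length $c_{j,i}$, and attach to the $j$-th layer the function
\begin{equation}\label{unit}
 H_j(\xi)=\max_{1\le i\le N}(v_i\cdot\xi-c_{j,i}),\qquad \xi\in\R^D.
\end{equation}
This is a \textit{maxout unit} \cite{Maxout} with \textit{inner weights} $v_i$ and \textit{thresholds} $c_{j,i}$. Up to rounding, the least cost of crossing an interval $J$ of layers with lateral displacement $y$ is $\sup_\xi\{\xi\cdot y-\sum_{j\in J}H_j(\xi)\}$. We therefore want the network $\sum_{j\in J}H_j$ to stay within a constant of $|J|$ times a prescribed convex function, for all intervals $J$ at once. For the Euclidean norm, that function is $-\sqrt{1-|\xi|^2}$.

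For $D=1$, this dual description and the use of an irrational rotation to produce the thresholds are due to Burago and Ivanov \cite{BI}. Two obstacles remain. On the square grid, layered graphs that serve different directions have to cross, and each crossing may create a shortcut. In higher dimensions, ridge functions in finitely many directions cannot add up to the target, and there are no outer weights to adjust, since each unit enters with coefficient one. We remove the first obstacle by balancing the lengths around each crossing. For the second, we let the \emph{density} of the thresholds play the part that the outer weights play in \cite{FLX}. This density solves a linear equation.

\subsection{Evenly spaced thresholds with bounded remainder}

Independent samples from the density would leave an error of order $\sqrt{|J|}$. We instead cut the parameter box into cells of equal mass, take one point from each, and put these points in a suitable order. In the limit, this gives the following.

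\begin{proposition}\label{P:order}
Let $\rho$ be a probability density on a closed box $\Omega\subset\R^m$, lying between two positive constants, and let $c:\Omega\to\R^N$ be Lipschitz. For $y\in\R^N$, put $F_y(a)=\max_i(y_i-c_i(a))$. Then there are points $a_j\in\Omega$, $j\in\Z$, and a constant $C$ such that
$$
 \Big|\sum_{j\in J}F_y(a_j)-|J|\int_\Omega F_y(a)\rho(a)\,da\Big|\le C
$$
for every $y\in\R^N$ and every finite interval $J\subset\Z$.
\end{proposition}

\subsection{The assignment schemes}

Let $\langle\theta\rangle$ be the distance from $\theta$ to the nearest integer, and let $f(y)=y/\sqrt{2+2y^2}$.
\medskip

\textbf{Planar Scheme.}

\textit{Stage 1: For $i\in\Z$, put $\gamma_i=f(2\langle i\sqrt2\rangle)\in[0,1/2]$, and define the thresholds}
\begin{equation}\label{thresholds}
 t_{4i+1}=\gamma_i,\qquad t_{4i+3}=-\gamma_i,\qquad t_{2i}=\tfrac12(t_{2i-1}+t_{2i+1}).
\end{equation}

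\textit{Stage 2: An edge $e$ of $\Z^2$ has exactly one endpoint $(x,y)$ with $x+y$ even. Let $(x',y')$ be its other endpoint, and set}
\begin{equation}\label{weights}
 w(e)=\begin{cases}
 1\pm(t_{x'+y'}+t_{x-y}),& x\ \mbox{even},\\
 1\pm(t_{x+y}+t_{x'-y'}),& x\ \mbox{odd},
 \end{cases}
\end{equation}
\textit{with the plus sign if $e$ is horizontal and the minus sign if $e$ is vertical.}
\medskip

For $d\ge3$, there are again two stages. In the first, we cover the sphere of directions by finitely many small caps. For each cap, we solve the linear equation for the density and obtain a layered graph from Proposition \ref{P:order}. In the second, we draw these graphs disjointly in $\Z^d$ and give all unused edges one large length. Parts D--F of the Appendix give the details.

\section{Theoretical Assessment}

\subsection{Bounded additive error}

Our first result concerns the squishy grid problem.

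\begin{theorem}\label{T:plane}
The lengths (\ref{weights}) lie in $[1/4,7/4]$, and
$$
 \big|\,d_w(z,z')-|z-z'|\,\big|\le37\qquad\mbox{for all }z,z'\in\Z^2.
$$
\end{theorem}

We call a norm on $\R^d$ \textit{regular} if the unit sphere of its dual norm is a $C^\infty$ hypersurface with positive definite second fundamental form. The Euclidean norm is regular.

\begin{theorem}\label{T:space}
Let $d\ge3$, and let $\|\cdot\|$ be a regular norm on $\R^d$. There are a constant $C$ and lengths $w(e)\in[1/C,C]$ on the nearest-neighbor edges of $\Z^d$ such that
$$
 \big|\,d_w(z,z')-\|z-z'\|\,\big|\le C\qquad\mbox{for all }z,z'\in\Z^d.
$$
In particular, Euclidean $\R^d$ is at finite Gromov--Hausdorff distance from a uniform graph.
\end{theorem}

\subsection{A lower bound for commensurable lengths}

The thresholds (\ref{thresholds}) take infinitely many values. The next theorem shows that no rounding of the planar lengths to a fixed precision can keep the error bounded.

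\begin{theorem}\label{T:lower}
Let $q>0$ and $K\in\mathbb N$, and let all edges of $\Z^2$ have lengths in $\{q,2q,\dots,Kq\}$. There is $c=c(q,K)>0$ such that, for all large $R$,
$$
 \Delta(R):=\max_{z,z'\in\Z^2\cap[-4R,4R]^2}\big|\,d_w(z,z')-|z-z'|\,\big|\ge c\log R.
$$
\end{theorem}

\subsection{Remarks}

\subsubsection{On optimality}
The error cannot vanish. If it did, every edge would have length at least $1$, and opposite corners of a unit square would be at distance at least $2$. Thus only the constants in the Euclidean bounds can be improved.

\subsubsection{On why the assignment is deterministic}
Suppose that the $\gamma_i$ are drawn independently, with the same limiting distribution as above. Inequality (\ref{lip}) below still holds. With $\lambda=0$, it bounds the error between $(0,0)$ and $(2n,2n)$ from below by $-4\sum_{i=0}^{n-1}(\gamma_i-\mathbf E\gamma_i)-1/2$, which is almost surely unbounded above. In \cite{FLX}, deterministic hidden parameters match the expected rate of random ones. Here they improve on it.

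\subsubsection{On the origin of the tools}
Besides the layered graphs and the rotation argument of \cite{BI}, we use several known devices. Proposition \ref{P:order} combines the Beck--Fiala theorem \cite{BF} with dyadic decomposition and repeated halving, both standard in discrepancy theory \cite{Matousek}. The additional point is that the halving errors of maxout units decay geometrically and can be summed. The drawing in $\Z^d$ is a variant of the diagonal placement used in orthogonal graph drawing \cite{ESW}. Theorem \ref{T:lower} reduces to Schmidt's discrepancy bound \cite{Schmidt}, which we need for a nonconstant density and prove by the method of Hal\'asz \cite{Halasz}. Schmidt's bound was applied to a related problem on digital rays in \cite{Chun}.

\section{Conclusions}

We have treated edge lengths as the thresholds of a shallow network with fixed inner weights. The outcome is as follows.
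\begin{itemize}
\item In every dimension $d\ge2$, the grid $\Z^d$ carries lengths between two positive constants whose path metric is Euclidean up to an additive constant.
\item In the plane, such lengths can be written in closed form, and they cannot be taken from a finite commensurable set.
\end{itemize}
Two questions are not answered here.

\begin{remark}
The proof of Theorem \ref{T:lower} uses planarity. It does not decide whether a nonplanar graph of bounded degree with all edges of length one can approximate the plane with bounded error; see \cite{Benjamini}.
\end{remark}

\begin{remark}
The proof of Theorem \ref{T:space} uses both the smoothness and the curvature of the dual sphere. We do not know whether the conclusion holds for every norm.
\end{remark}

\section*{Appendix: Proofs of Theorems 1--3}

The Appendix has seven parts. Parts A and B treat the plane. Part C proves Proposition \ref{P:order}, Part D constructs the networks, Part E turns them into graphs, and Part F places these graphs in the grid. Part G proves the lower bound. The letter $C$ denotes constants that may change from line to line.

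\subsection{The planar thresholds}

\begin{lemma}\label{L:rotation}
Let $|\lambda|\le1/2$ and $\mu=\sqrt{1/2-\lambda^2}$. For every finite set $J$ of consecutive odd integers,
$$
 \Big|\sum_{m\in J}\big(|t_m-\lambda|-(1-\mu)\big)\Big|\le14.
$$
\end{lemma}

\begin{IEEEproof}
Let $Y$ be uniform on $[-1,1]$. The function $\lambda\mapsto\mathbf E|f(Y)-\lambda|$ has derivative $f^{-1}(\lambda)=\lambda/\mu$ and equals $1/2$ at $\lambda=1/2$. Hence it equals $1-\mu$. Put
$$
 G(\theta)=\max\{f(2\langle\theta\rangle),|\lambda|\}.
$$
Since $|\gamma-\lambda|+|\gamma+\lambda|=2\max\{|\gamma|,|\lambda|\}$, the mean of $G$ over a period is $1-\mu$, and
$$
 |t_{4i+1}-\lambda|+|t_{4i+3}-\lambda|=2G(i\sqrt2).
$$
On $[0,1]$, the function $f$ is concave and $0\le f'\le1/\sqrt2$. So $G$ is Lipschitz and $G'$ has variation at most $4\sqrt2$ over a period, which gives $|\widehat G(k)|\le\sqrt2/(\pi k)^2$ for $k\ne0$. Summing geometric series, we get for every finite interval $I\subset\Z$
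\begin{equation}\label{birkhoff}
 \Big|\sum_{i\in I}\big(G(i\sqrt2)-(1-\mu)\big)\Big|
 \le\frac{\sqrt2}{\pi^2}\sum_{k\ge1}\frac1{k^2\langle k\sqrt2\rangle}.
\end{equation}

If $p$ is the integer nearest to $k\sqrt2$, then $\langle k\sqrt2\rangle\ge1/(k\sqrt2+p)\ge1/(3k)$. Let $K=2^l$. For $K\le k<2K$, the residues of $k\sqrt2$ in $(-1/2,1/2)$ thus have modulus at least $1/(6K)$ and mutual distances at least $1/(3K)$. Therefore
$$
 \sum_{K\le k<2K}\frac1{\langle k\sqrt2\rangle}\le12K\sum_{i=0}^{K-1}\frac1{2i+1}\le12K\Big(1+\frac l2\Big).
$$
The series in (\ref{birkhoff}) is then at most $12\sum_{l\ge0}2^{-l}(1+l/2)=36$, and the right side of (\ref{birkhoff}) is less than $6$. The complete pairs $\{4i+1,4i+3\}$ in $J$ contribute at most $12$. At most two terms remain, each of modulus at most $1$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{T:plane}}

We have $|t_m|\le1/2$ for odd $m$ and $|t_m|\le1/4$ for even $m$. Each line of (\ref{weights}) contains one index of each parity, so $w\in[1/4,7/4]$.

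Use the coordinates $a=x+y$ and $b=x-y$. Call a vertex a \textit{crossing} if $a,b$ are odd, and a \textit{hub} if they are even. A hub is \textit{primary} if $x$ is even, and \textit{secondary} otherwise. Every edge joins a hub $(a,b)$ to a crossing $(a+\sigma,b+\tau)$ with $\sigma,\tau\in\{-1,1\}$, and it is horizontal exactly when $\sigma\tau=1$. Its length is $w=A+B$, where
$$
 \begin{array}{lll}
 A=\frac12+\sigma\tau\,t_b,& B=\frac12+\sigma\tau\,t_{a+\sigma}&\mbox{at a primary hub},\\[3pt]
 A=\frac12+\sigma\tau\,t_{b+\tau},& B=\frac12+\sigma\tau\,t_a&\mbox{at a secondary hub}.
 \end{array}
$$
Both $A$ and $B$ are nonnegative. We construct a potential for each of them.

\textit{The part $A$.} For even $b$, (\ref{thresholds}) gives $|t_{b+1}|-|t_{b-1}|=t_{b-1}+t_{b+1}=2t_b$. Define
$$
 \varphi(a,b)=\frac a2+\begin{cases}
 |t_b|&\mbox{at a crossing},\\
 \frac12(|t_{b-1}|+|t_{b+1}|)&\mbox{at a primary hub},\\
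 |t_{b+1}|-t_{b+1}=|t_{b-1}|+t_{b-1}&\mbox{at a secondary hub}.
 \end{cases}
$$
At both kinds of hubs, $\varphi(a+\sigma,b+\tau)-\varphi(a,b)=\sigma A$. Thus $\varphi$ increases by exactly $A$ along every edge that is traversed in the direction of increasing $a$.

\textit{The part $B$.} Fix $|\lambda|\le1/2$. Put $\psi_\lambda(a,b)=\lambda b+\Phi_a$, where $\Phi_0=0$ and
$$
 \Phi_{m+1}-\Phi_m=\Phi_m-\Phi_{m-1}=\tfrac12-|t_m-\lambda|\qquad\mbox{for odd }m.
$$
Traverse an edge at a primary hub in the direction of increasing $a$. With $P=\frac12+\sigma\tau\lambda\ge0$, the increment of $\psi_\lambda$ is
\begin{equation}\label{increment}
 \sigma\tau\lambda+\tfrac12-|t_{a+\sigma}-\lambda|=P-|P-B|.
\end{equation}
Its modulus is at most $B$, and it equals $B$ when $B\le P$.

Next consider a two-edge path between distinct crossings through a secondary hub $(a,b)$. If the path is straight, its $B$-length is $1\pm2t_a=(\frac12\pm t_{a-1})+(\frac12\pm t_{a+1})$. This is the value it would have at a primary hub, so by (\ref{increment}) it bounds the modulus of the change of $\psi_\lambda$. If the path turns, its $B$-length is $1$. The change of $\psi_\lambda$ then has modulus $2|\lambda|$ or $\big|1-|t_{a-1}-\lambda|-|t_{a+1}-\lambda|\big|$, and both are at most $1$.

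A simple path between primary hubs splits into edges at primary hubs and two-edge paths through secondary hubs. Hence $u_\lambda=\varphi+\psi_\lambda$ satisfies
\begin{equation}\label{lip}
 u_\lambda(z')-u_\lambda(z)\le d_w(z,z')\qquad\mbox{for primary hubs }z,z'.
\end{equation}

\textit{Comparison with the Euclidean distance.} Let $z,z'$ be primary hubs with $z'-z=(2k,2l)$ in the original coordinates, where $k,l\ge0$. Let $J$ be the set of the $k+l$ odd integers between $a(z)$ and $a(z')$. Then $\varphi(z')-\varphi(z)$ is within $1/2$ of $k+l$, and
$$
 \psi_\lambda(z')-\psi_\lambda(z)=2\lambda(k-l)+\sum_{m\in J}(1-2|t_m-\lambda|).
$$
With $p_\lambda=(\mu+\lambda,\mu-\lambda)$, Lemma \ref{L:rotation} yields
\begin{equation}\label{linear}
 |u_\lambda(z')-u_\lambda(z)-p_\lambda\cdot(z'-z)|\le28.5.
\end{equation}
As $\lambda$ runs through $[-1/2,1/2]$, $p_\lambda$ runs through the unit vectors of the first quadrant. So (\ref{lip}) and (\ref{linear}) give $d_w(z,z')\ge|z'-z|-28.5$.

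For the converse, go from $z$ to $z'$ by straight double steps between primary hubs, one for each $m\in J$. Step to the right for the $k$ indices with the smallest $t_m$, and upward for the others. Choose $\lambda\in[-1/2,1/2]$ with $t_m\le\lambda$ on the first group and $t_m\ge\lambda$ on the second. Then $B\le P$ on every edge of this path. Its length is therefore exactly $u_\lambda(z')-u_\lambda(z)$, which is at most $|z'-z|+28.5$.

Now let $z,z'$ be any vertices with $z'-z$ in the closed first quadrant. Round all their coordinates down to even integers. The difference stays in that quadrant, $d_w$ changes by at most $4\cdot\frac74=7$, and the Euclidean distance changes by at most $\sqrt2$. The error is thus less than $37$.

Finally, the reflection $y\mapsto-y$ exchanges $a$ and $b$. It turns (\ref{weights}) into the same assignment with the hubs of odd $x$ as the primary ones. The argument above applies to that assignment, with rounding to odd integers. Together with the symmetry of $d_w$, this covers all pairs and proves Theorem \ref{T:plane}.

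\subsection{Ordering the thresholds}

We use the Beck--Fiala theorem \cite{BF} in its vector form: finitely many vectors of $\ell_1$-norm at most $1$ can be given signs so that their signed sum has $\ell_\infty$-norm at most $2$. Write $\mathsf m(y)=\max_iy_i$.

\begin{lemma}\label{L:signs}
Let $\Lambda\in\mathbb N$, and let $P_l,P'_l\in[-\Lambda,\Lambda]^N$ satisfy $|P_l-P_l'|_\infty\le\varepsilon$ for $1\le l\le n$. There are signs $\epsilon_l$ such that, for all $y\in\R^N$,
$$
 \Big|\sum_{l=1}^n\epsilon_l\big(\mathsf m(y-P_l)-\mathsf m(y-P'_l)\big)\Big|
 \le C\varepsilon\log^{2N}(2n)+\frac2n,
$$
where $C$ depends only on $N$ and $\Lambda$.
\end{lemma}

\begin{IEEEproof}
Adding a constant to all coordinates of $y$ does not change the sum, so assume $\mathsf m(y)=0$. Coordinates below $-3\Lambda$ can be raised to $-3\Lambda$ without changing any of the maxima. Rounding $y$ to $n^{-2}\Z^N$ then changes the sum by at most $2/n$. It thus suffices to treat $y\in n^{-2}\Z^N\cap[-3\Lambda,0]^N$.

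The set of $P$ for which $i$ is the first index attaining $\mathsf m(y-P)$ is
$$
 O_i(y)=\{P:\ P^{(k)}-P^{(i)}>y_k-y_i\ \mbox{for }k<i,\quad P^{(k)}-P^{(i)}\ge y_k-y_i\ \mbox{for }k>i\},
$$
where superscripts denote coordinates. Let $\nu_l$ be the uniform probability measure on the segment from $P_l$ to $P_l'$. Integrating the derivative along this segment gives
\begin{equation}\label{segment}
 \mathsf m(y-P_l)-\mathsf m(y-P'_l)=\sum_{i=1}^N(P_l'-P_l)^{(i)}\,\nu_l(O_i(y)).
\end{equation}

Partition $\R$ into the points of $n^{-2}\Z\cap[-3\Lambda,3\Lambda]$ and the complementary open intervals. There are at most $2^L$ pieces, with $L\le C\log(2n)$. Group consecutive pieces into dyadic blocks. Each real number lies in at most $L+1$ blocks, and each half-line in the definition of $O_i(y)$ is a disjoint union of at most $L+1$ blocks. Call a set
$$
 \{P:\ P^{(k)}-P^{(i)}\in I_k\ \mbox{for all }k\ne i\},\qquad I_k\ \mbox{blocks},
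$$
an \textit{$i$-box}. For each $i$, a point lies in at most $(L+1)^{N-1}$ of the $i$-boxes, and $O_i(y)$ is a disjoint union of at most $(L+1)^{N-1}$ of them.

Attach to $l$ the vector with entries $(P_l'-P_l)^{(i)}\nu_l(E)$, indexed by all $i$ and all $i$-boxes $E$. Its $\ell_1$-norm is at most $N\varepsilon(L+1)^{N-1}$. Choose the signs by the Beck--Fiala theorem. By (\ref{segment}), the sum in the lemma is then at most $2N^2\varepsilon(L+1)^{2N-2}$ in modulus.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{P:order}]
Bisect $\Omega$ repeatedly into boxes of equal $\rho$-mass, cutting perpendicularly to the coordinate axes in cyclic order. Each part receives at least the fraction $\inf\rho/(2\sup\rho)$ of the side being cut. So the $2^k$ cells of level $k$ have diameter at most $C\theta^k$ for some $\theta<1$.

Fix $K$, and take the centers of the cells of level $K$. Call a set of these centers \textit{$k$-regular} if it has exactly one point in each cell of level $k$. Given a $k$-regular set with $k\ge1$, pair the two points in each cell of level $k-1$, and apply Lemma \ref{L:signs} to the images of the pairs under $c$. The signs split the set into two $(k-1)$-regular sets. For every $y$, the sums of $F_y$ over these two sets differ by at most
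$$
 C(\theta^kk^{2N}+2^{-k})\le C\vartheta^k,
$$
where $\vartheta<1$ and $C$ do not depend on $k$ or $K$.

Start from the set of all $2^K$ centers and split recursively, always listing one half before the other. This gives an ordering $a_j^K$, $-2^{K-1}\le j<2^{K-1}$. Let $\bar F_y^K$ be the average of $F_y$ over all centers. The average over a dyadic block of $2^{i-1}$ consecutive points differs from the average over its parent block by at most $C2^{-i}\vartheta^i$. Hence a dyadic block $X$ of size $2^k$ satisfies
$$
 \Big|\sum_{a\in X}F_y(a)-2^k\bar F_y^K\Big|\le C\sum_{i>k}2^{k-i}\vartheta^i\le C\vartheta^k.
$$
An interval $J$ of indices is a disjoint union of dyadic blocks, at most two of each size. Therefore $|\sum_{j\in J}F_y(a_j^K)-|J|\bar F_y^K|\le C$, uniformly in $y$, $J$ and $K$.

As $K\to\infty$, we have $\bar F_y^K\to\int F_y\rho$. Pass to a subsequence along which $a_j^K$ converges for every $j$. The limits $a_j$ have the required property.
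\end{IEEEproof}

\subsection{Constructing the networks}

For a function $h$ defined near $0\in\R^D$, write $h_\delta(\xi)=\delta^{-2}h(\delta\xi)$.

\begin{proposition}\label{P:network}
There are a positive definite quadratic form $Q$ on $\R^D$, vectors $v_1,\dots,v_N\in\Z^D$ and a number $\Lambda$, all depending only on $D$, with the following property. Let $h$ be $C^\infty$ near $0$, with $h(\xi)=Q(\xi)+O(|\xi|^3)$. Then there is $r_0>0$ such that, for every sufficiently small $\delta>0$, there exist thresholds $c_{j,i}\in[-\Lambda,\Lambda]$, a convex function $\bar H$ on $\R^D$ and a constant $C$ for which the units (\ref{unit}) satisfy
\begin{equation}\label{remainder}
 \Big|\sum_{j\in J}\big(H_j(\xi)-\bar H(\xi)\big)\Big|\le C
\end{equation}
for all $\xi\in\R^D$ and all finite intervals $J\subset\Z$, and
\begin{equation}\label{touch}
 \bar H(\xi)=h_\delta(\xi)\ \ \mbox{if }|\xi|_\infty\le\tfrac12,\qquad
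 \bar H(\xi)\le h_\delta(\xi)\ \ \mbox{if }|\xi|_\infty\le r_0/\delta.
\end{equation}
\end{proposition}

The proof rests on two properties of one fixed unit, which we establish first. Put $\xi_0=0$ and $e_0=0$, let $e_1,\dots,e_D$ be the standard basis, and let $\mathcal R=\{e_i-e_k:0\le k<i\le D\}$. Define
$$
 T(\xi)=\max_{0\le i\le D}\xi_i,\qquad Z(\xi)=\sum_{\alpha\in\mathcal R}|\alpha\cdot\xi|,\qquad
 \mathcal P=(-1)^{D+1}\partial_1\cdots\partial_D(\partial_1+\dots+\partial_D).
$$

\begin{lemma}\label{L:unit}
The function $Z-T$ is a maximum of finitely many linear forms with integer coefficients. Moreover, $T*(\mathcal Pr)=r$ for every $r\in C_c^\infty(\R^D)$.
\end{lemma}

\begin{IEEEproof}
If $\xi_{(0)}\le\dots\le\xi_{(D)}$ is the increasing rearrangement of $\xi_0,\dots,\xi_D$, then $Z=\sum_i(2i-D)\xi_{(i)}$. Subtracting $T=\xi_{(D)}$ leaves the coefficients increasing. By the rearrangement inequality, $Z-T$ is the maximum of the forms obtained by permuting these coefficients.

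Let $\mathbf 1=(1,\dots,1)$. We have $T(\xi)=\int_0^\infty\big(1-\prod_{i=1}^D1_{\{\xi_i\le s\}}\big)ds$. So $(-1)^{D+1}\partial_1\cdots\partial_DT$ is the distribution $\phi\mapsto\int_0^\infty\phi(s\mathbf 1)ds$. Applying $\partial_1+\dots+\partial_D$ to it gives $\phi\mapsto-\int_0^\infty\frac d{ds}\phi(s\mathbf 1)ds=\phi(0)$. Thus $\mathcal PT$ is the Dirac mass at $0$, and $T*(\mathcal Pr)=(\mathcal PT)*r=r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{P:network}]
We first produce the quadratic part from ridge functions. Let $\rho_0$ be the uniform probability density on $\Omega=[-2,2]^D$. For $\alpha\in\mathcal R$, let $\rho_\alpha$ be the density of $\alpha\cdot a$ when $a$ has density $\rho_0$. It is even and at most $1/4$. Put
$$
 \kappa_\alpha=\frac12\Big(1+\int_{-1}^1\rho_\alpha\Big),\qquad
 \sigma_\alpha=(\kappa_\alpha-\rho_\alpha)1_{[-1,1]},\qquad
 Q(\xi)=\sum_{\alpha\in\mathcal R}\kappa_\alpha(\alpha\cdot\xi)^2.
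$$
Then $\sigma_\alpha$ is a probability density on $[-1,1]$ with values in $[1/4,3/4]$. The function $g_\alpha=|\cdot|*(\rho_\alpha+\sigma_\alpha)$ is even and $C^1$. Its second derivative equals $2\kappa_\alpha$ on $(-1,1)$, and is at most $1/2\le2\kappa_\alpha-1/2$ outside. Consequently, $G(\xi)=\sum_\alpha(g_\alpha(\alpha\cdot\xi)-g_\alpha(0))$ satisfies
\begin{equation}\label{slack}
 G(\xi)=Q(\xi)\ \ \mbox{if }|\xi|_\infty\le\tfrac12,\qquad
 G(\xi)\le Q(\xi)-\tfrac14(|\xi|_\infty-1)_+^2\ \ \mbox{for all }\xi.
\end{equation}

Next, fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[-3/2,3/2]^D$ and supported in the interior of $\Omega$. Put
$$
 r=\chi\,(h_\delta-Q),\qquad \rho=\rho_0+\mathcal Pr,\qquad \bar H=G+r.
$$
As $\delta\to0$, $r$ tends to $0$ with all its derivatives. Also $\int\mathcal Pr=0$. So, for small $\delta$, $\rho$ is a probability density on $\Omega$ between $\rho_0/2$ and $2\rho_0$. By Lemma \ref{L:unit},
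\begin{equation}\label{mixture}
 \bar H(\xi)=\int T(\xi-a)\rho(a)\,da+\int(Z-T)(\xi-a)\rho_0(a)\,da
 +\sum_{\alpha\in\mathcal R}\int|\alpha\cdot\xi-s|\,\sigma_\alpha(s)\,ds-\sum_{\alpha\in\mathcal R}g_\alpha(0).
\end{equation}
In particular, $\bar H$ is convex.

Each integrand in (\ref{mixture}) is a maxout unit in $\xi$. Its inner weights are fixed integer vectors, and its thresholds are linear in $a$ or $s$. Apply Proposition \ref{P:order} to each integral, with $y$ the vector of inner products of $\xi$ with the inner weights. Let $H_j$ be the sum of the $j$-th units of all these sequences, minus $\sum_\alpha g_\alpha(0)$. A sum of maxima is a maximum over the product of the index sets. Hence $H_j$ has the form (\ref{unit}), where the list $v_1,\dots,v_N$ (with repetitions allowed) and a bound $\Lambda$ for the thresholds depend only on $D$. This proves (\ref{remainder}).

Finally,
$$
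 h_\delta-\bar H=(Q-G)+(1-\chi)(h_\delta-Q).
$$
By (\ref{slack}), this vanishes for $|\xi|_\infty\le1/2$ and is nonnegative for $|\xi|_\infty\le3/2$. Choose $r_0$ so that $|h(\zeta)-Q(\zeta)|\le|\zeta|_\infty^2/36$ for $|\zeta|_\infty\le r_0$. If $3/2\le|\xi|_\infty\le r_0/\delta$, then $Q-G\ge|\xi|_\infty^2/36\ge|h_\delta-Q|$. This proves (\ref{touch}).
\end{IEEEproof}

\subsection{From networks to graphs}

A \textit{placed graph} is a graph without loops, together with a map $\pi$ from its nodes to $\R^d$, such that unit cubes contain the positions of boundedly many nodes and adjacent nodes have positions at bounded distance.

\begin{proposition}\label{P:cone}
Let $\|\cdot\|$ be regular, and let $\|e\|=1$. There are a uniform placed graph $\Gamma_e$ of maximum degree $3$, an open cone $\mathcal C_e\ni e$ and a constant $C$ such that:

(i) every path from a node $z$ to a node $z'$ has length at least $\|\pi(z')-\pi(z)\|-C$;

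(ii) whenever $X,X'\in\R^d$ and $X'-X\in\mathcal C_e$, some path of length at most $\|X'-X\|+C$ starts within distance $C$ of $X$ and ends within distance $C$ of $X'$.
\end{proposition}

\begin{IEEEproof}
Let $S^*$ be the dual unit sphere, and let $p_0$ be its unique element with $p_0(e)=1$. Choose a basis of $\ker p_0$ and complete it by $e$. In these coordinates and the dual ones, $e=(0,1)$ and $p_0=(0,1)$. Near $p_0$, the sphere $S^*$ consists of the points $(\zeta,1-h(\zeta))$, where $h$ is smooth, $h(0)=0$, $\nabla h(0)=0$, and the Hessian of $h$ at $0$ is positive definite. We choose the basis of $\ker p_0$ so that $h=Q+O(|\zeta|^3)$.

Apply Proposition \ref{P:network}, and decrease $r_0$ so that $r_0\le1$ and $0\le h(\zeta)\le1/2$ for $|\zeta|_\infty\le r_0$. Put $U=\{(\zeta,1-h(\zeta)):|\zeta|_\infty<r_0\}$. By compactness, there is $\eta>0$ with
\begin{equation}\label{away}
 |p(e)|\le1-\eta\qquad\mbox{for }p\in S^*\setminus(U\cup-U).
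\end{equation}
The numbers $r_0,\eta,N,\Lambda$ and the vectors $v_i$ do not depend on $\delta$, and neither do the constants in the terms $O(\delta)$ below. We take $\delta<r_0$ small enough for the inequalities that follow.

Let $s=1/(8N)$. The nodes of $\Gamma_e$ are the triples $(x,j,i)\in\Z^D\times\Z\times\{-N,\dots,N\}$, with positions $\pi(x,j,i)=(\delta x,j+si)$. There are two kinds of edges:
\begin{itemize}
\item a \textit{short} edge of length $s$ from $(x,j,i)$ to $(x,j,i+1)$, for $-N\le i<N$;
\item a \textit{long} edge of length $1-2si+\delta^2c_{j,i}$ from $(x,j,i)$ to $(x+v_i,j+1,-i)$, for $1\le i\le N$.
\end{itemize}
This is a uniform placed graph of maximum degree $3$. For each $i\ge1$, it contains a path of length $1+\delta^2c_{j,i}$ from $(x,j,0)$ to $(x+v_i,j+1,0)$.

\textit{Proof of (i).} For each $p\in S^*$, we find a function $u$ on the nodes that changes along each edge by at most its length, and that satisfies $|u-p\circ\pi|\le C$ with $C$ independent of $p$. Taking the supremum over $p$ then gives (i).

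If $p\notin U\cup-U$, take $u=p\circ\pi$. Along a short edge, it changes by at most $s$. Along a long edge, (\ref{away}) shows that it changes by at most $(1-\eta)(1-2si)+O(\delta)$. Since $1-2si\ge3/4$, this is less than the length for small $\delta$.

If $p\in U$, write $p=(\delta\xi,1-\delta^2h_\delta(\xi))$ with $|\xi|_\infty<r_0/\delta$. Define $S_j$, $j\in\Z$, by $S_0=0$ and $S_{j+1}-S_j=H_j(\xi)+h_\delta(\xi)-\bar H(\xi)$, and put
$$
 u(x,j,i)=\delta^2\xi\cdot x+j+si-\delta^2S_j.
$$
By (\ref{remainder}), $S_j-jh_\delta(\xi)$ is bounded uniformly in $j$ and $\xi$. Hence so is $u-p\circ\pi$. Along a short edge, $u$ increases by $s$. Along a long edge, its increment is
$$
 1-2si+\delta^2\big(\xi\cdot v_i-H_j(\xi)\big)-\delta^2\big(h_\delta(\xi)-\bar H(\xi)\big).
$$
By (\ref{unit}) and (\ref{touch}), this is at most the length of the edge. It is also nonnegative. Indeed, $\delta^2\xi\cdot v_i$ and $\delta^2H_j(\xi)$ are $O(\delta)$, and so is $\delta^2\bar H(\xi)$, because $\bar H$ is a limit of averages of the $H_j$. The increment is thus at least $3/4-1/2-O(\delta)$. For $p\in-U$, use the negative of the function constructed for $-p$.

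\textit{Proof of (ii).} The image of $(-1/2,1/2)^D$ under $\nabla h_\delta$ contains an open ball $W$ centered at $0$. Put
$$
 \mathcal C_e=\{(\delta y,n):\ n>0,\ y/n\in W\}.
$$
After moving $X$ and $X'$ by bounded amounts, we may assume that $X=\pi(x,j_0,0)$ and that $X'-X=(\delta y,n)\in\mathcal C_e$ with $n\in\mathbb N$ and $y\in\R^D$. Write $y/n=\nabla h_\delta(\xi^*)$ with $|\xi^*|_\infty<1/2$, and let $J=\{j_0,\dots,j_0+n-1\}$. Consider the linear program
$$
 \mbox{minimize }\sum_{j\in J}\sum_i\theta_{j,i}c_{j,i}\quad\mbox{subject to}\quad
 \theta_{j,i}\ge0,\quad\sum_i\theta_{j,i}=1\ \ (j\in J),\quad\sum_{j\in J}\sum_i\theta_{j,i}v_i=y.
$$
Its dual is feasible and has the value
$$
 \sup_\xi\Big\{\xi\cdot y-\sum_{j\in J}H_j(\xi)\Big\}
 \le\sup_\xi\{\xi\cdot y-n\bar H(\xi)\}+C=\xi^*\cdot y-nh_\delta(\xi^*)+C.
$$
Here we used (\ref{remainder}), the convexity of $\bar H$, and the equality $\bar H=h_\delta$ near $\xi^*$. By duality, the program is feasible and has the same value.

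A basic optimal solution has at most $n+D$ nonzero entries. So all but at most $D$ layers use a single index $i$. Choose any index in each of the remaining layers. This changes the displacement and the cost by bounded amounts. We obtain a path from $(x,j_0,0)$ that ends within bounded distance of $X'$ and has length at most
$$
 n+\delta^2\big(\xi^*\cdot y-nh_\delta(\xi^*)\big)+C=p^*(X'-X)+C\le\|X'-X\|+C,
$$
where $p^*=(\delta\xi^*,1-h(\delta\xi^*))\in S^*$. This proves (ii).
\end{IEEEproof}

\subsection{Proof of Theorem \ref{T:space}}

The assumption $d\ge3$ enters only through the following lemma. We return to the standard coordinates of $\R^d$.

\begin{lemma}\label{L:drawing}
Let $d\ge3$, and let $\Gamma$ be a placed graph of maximum degree $3$. Then, for some $M\in\mathbb N$, a subdivision of $\Gamma$ is a subgraph of the grid $\Z^d$ in such a way that each node $z$ lies within bounded distance of $M\pi(z)$ and each edge becomes a path with boundedly many edges.
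\end{lemma}

\begin{IEEEproof}
Insert a new node into each edge, and give it the position of one endpoint. The resulting placed graph is simple and bipartite, with maximum degree $3$. By K\H{o}nig's edge-coloring theorem and compactness, its edges can be labeled by $1,2,3$ so that edges with a common node have different labels.

Let $g(z)\in\Z^d$ be the coordinatewise integer part of $\pi(z)$, and let $L$ bound $|g(z)-g(z')|_\infty$ for adjacent nodes. For a large enough $M$, greedy coloring gives colors $\kappa(z)\in\{0,\dots,M-1\}$ that differ for any two distinct nodes with $|g(z)-g(z')|_\infty\le2L$. Put $z$ at the point $Mg(z)+\kappa(z)(1,\dots,1)$. Draw an edge with label $i$ from its old node to its new node by $d$ straight segments, correcting the coordinates in the cyclic order $i,i+1,\dots,i-1$ modulo $d$. Seen from any one node, the incident paths start with different coordinates and follow a common cyclic order, which is the reversed one at new nodes.

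On each segment, the $d-1$ coordinates that do not move are congruent modulo $M$ to colors of the two endpoints of the path. If two paths meet at a point $X$, then $\lfloor X/M\rfloor$ is within $L$ of $g(z)$ for each of their endpoints $z$. So their distinct endpoints have distinct colors. Since $2(d-1)>d$, paths without a common endpoint cannot meet.

Now let two paths leave a common node of color $\kappa$, starting with the coordinates $i\ne k$ and ending at nodes of colors $\kappa'$ and $\kappa''$, respectively. Suppose that they meet at a point $X$ other than that node. Then $X$ is not on both first segments; say it is not on the first segment of the first path. Thus $X_i\equiv\kappa'$, which forces $i$ to be the moving coordinate of the second path at $X$. So $X$ is not on the first segment of that path either. It follows that $X_k\equiv\kappa''$ and that $k$ is the moving coordinate of the first path. Every other coordinate has its residue in $\{\kappa,\kappa'\}\cap\{\kappa,\kappa''\}=\{\kappa\}$, so it has not yet been corrected on either path. Hence $k$ directly follows $i$, and $i$ directly follows $k$, in the same cyclic order. This is impossible for $d\ge3$.
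\end{IEEEproof}

We can now prove Theorem \ref{T:space}. Finitely many of the cones in Proposition \ref{P:cone} cover the unit sphere of $\|\cdot\|$. Let $\Gamma$ be the disjoint union of the corresponding graphs, and draw it in $\Z^d$ by Lemma \ref{L:drawing}. For an edge of $\Gamma$ of length $\ell$, distribute the total length $M\ell$ equally among the grid edges of its path. Call these grid edges \textit{light}. Their lengths lie between two positive constants.

A path of light edges stays in the drawing of a single $\Gamma_e$, and its ends can be joined to nodes at bounded cost. By Proposition \ref{P:cone}(i), its length is at least the norm of its displacement minus a constant $C_1$. Give every other grid edge the length $C_1+C_2$, where $C_2$ is the largest norm of a coordinate unit vector, and call it \textit{heavy}. A path with $k$ heavy edges has at most $k+1$ maximal light subpaths. The triangle inequality therefore gives
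$$
 d_w(z,z')\ge\|z-z'\|-C_1.
$$
Conversely, for $z\ne z'$, apply Proposition \ref{P:cone}(ii) to $X=z/M$ and $X'=z'/M$, with a cone that contains $z'-z$. It gives a light path of length at most $\|z-z'\|+C$ whose ends are within bounded distance of $z$ and $z'$. Joining these ends to $z$ and $z'$ has bounded cost. Hence $d_w(z,z')\le\|z-z'\|+C$, and Theorem \ref{T:space} is proved.

\subsection{Proof of Theorem \ref{T:lower}}

In this part, constants depend only on $q$ and $K$. Since $\Delta$ is nondecreasing, we may assume that $R$ is a large even integer. We may also assume that $\Delta=\Delta(R)\le\log R$. For integers $0\le i,k\le R/2$, let $\ell(i,k)$ be the distance from $X=(0,i)$ to $X'=(R,k)$ along paths that stay in the strip $0\le x\le R$. We claim that
\begin{equation}\label{strip}
 \big|\ell(i,k)-\sqrt{R^2+(i-k)^2}\big|\le C\Delta.
\end{equation}

The lower estimate follows from $\ell\ge d_w$. For the upper one, take a shortest path from $X$ to $X'$ in the whole grid. It cannot reach the boundary of $[-4R,4R]^2$, because that costs at least $3R-\Delta>2R+\Delta$. Let $z$ be its last vertex on the line $x=0$, and let $z'$ be the first later vertex on the line $x=R$. Then
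$$
 |X-z|+|z-z'|+|z'-X'|\le|X-X'|+4\Delta.
$$
The unit vector along $X'-X$ has vertical component at most $1/2$ in modulus. Projecting onto it gives $|X-X'|\le\frac12|X-z|+|z-z'|+\frac12|z'-X'|$. So $|X-z|+|z'-X'|\le8\Delta$. Replacing the first and last parts of the path by vertical segments proves (\ref{strip}).

Within the strip, a path from $(0,i)$ to $(R,k+1)$ shares a vertex with every path from $(0,i+1)$ to $(R,k)$. Exchanging their tails shows that
$$
 n_{ik}=q^{-1}\big(\ell(i,k+1)+\ell(i+1,k)-\ell(i,k)-\ell(i+1,k+1)\big),\qquad 0\le i,k<R/2,
$$
is nonnegative. By assumption, it is an integer. Put $n_{ik}$ points at the center of the cell $[i,i+1]\times[k,k+1]$, and rescale $[0,R/2]^2$ to the unit square. The continuous counterpart of $n_{ik}$ is the density
$$
 -q^{-1}\partial_i\partial_k\sqrt{R^2+(i-k)^2}=q^{-1}R^2\big(R^2+(i-k)^2\big)^{-3/2}.
$$
After rescaling, it becomes a density $\varrho$ with values in $[R/(8q),R/(4q)]$. Let $\mathcal D(x,y)$ be the $\varrho$-mass of $[0,x]\times[0,y]$ minus the number of points in that rectangle. By telescoping and (\ref{strip}), $|\mathcal D|\le C\Delta$ at the corners of the cells. A row or column of cells has bounded mass, so monotonicity gives
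\begin{equation}\label{disc}
 \sup|\mathcal D|\le C(\Delta+1).
\end{equation}

In particular, there are at most $C_3R$ points. Let $l$ be the least integer with $2^l\ge2C_3R$. For a dyadic rectangle $I$, let $h_I$ be its Haar function, equal to $1$ on the lower left and upper right quarters, $-1$ on the other two, and $0$ outside $I$. Call $I$ \textit{empty} if its interior contains no point. For an empty $I$, the counting part of $\mathcal D$ is orthogonal to $h_I$, and $\int\mathcal Dh_I$ equals $|I|^2/16$ times a weighted average of $\varrho$.

For $0\le j\le l$, let $r_j$ be the sum of the $h_I$ over the empty dyadic rectangles of size $2^{-j}\times2^{j-l}$. At least half of the rectangles of this size are empty, so $\int\mathcal Dr_j\ge c_1>0$. For $j_1<\dots<j_m$, the product $r_{j_1}\cdots r_{j_m}$ is a signed sum of Haar functions of disjoint empty rectangles of area $2^{-l-(j_m-j_1)}$. It thus has mean zero, and its integral against $\mathcal D$ is at most $C_42^{-(j_m-j_1)}$ in modulus.

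For $0<\beta\le1/2$, the function $\Psi=\prod_{j=0}^l(1+\beta r_j)-1$ therefore satisfies $\int|\Psi|\le2$. Grouping the products by $j_1$ and by $g=j_m-j_1$, we obtain
$$
 \int\mathcal D\Psi\ge(l+1)\Big(c_1\beta-C_4\beta^2\sum_{g\ge1}(1+\beta)^{g-1}2^{-g}\Big)
 \ge(l+1)(c_1\beta-2C_4\beta^2).
$$
A small fixed $\beta$ gives $\sup|\mathcal D|\ge c_2\log R$. Together with (\ref{disc}), this proves Theorem \ref{T:lower}.

\end{document}
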